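# Convolutional neural networks for valid causal inference without overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNN) have been proposed to adjust for life histories in which the confounders are local patterns that may occur at any time. The supporting theory fixes the length $d$ of the history and assumes overlap. In a long history, however, small differences between the treatment groups accumulate and overlap is lost. We show that max pooling restores it. For Markov histories and arbitrary filters, the pooled features have, up to an exponentially small remainder, a density ratio whose moments of order below $1/(1-\rho)$ are bounded uniformly in $d$. Here $\rho$ is the smallest treated-to-control likelihood ratio of a single window. For long histories and networks with $N$ weights, the minimax rate for the average causal effect among the treated is $(N\log d/n)^{1/2}$ if $\rho>1/2$, and $(N\log d/n)^{\rho+o(1)}$ otherwise. With average pooling followed by one rectified linear unit, consistent estimation is impossible once $d$ exceeds a multiple of $\log n$. For $\rho>1/2$ we construct uniformly valid root-$n$ confidence intervals under either of two regularity conditions, with no model for the propensity score. When the outcome depends on whether patterns occur, the usual requirement $n^{-1/4}$ on the nuisance fit becomes $n^{-1/(4\rho)}$, and this exponent is sharp.

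## 1 Introduction

Registers record incomes, diagnoses and hospital stays over long periods, and an episode in such a history may confound a later treatment regardless of when it happened. Ghasempour, Moosavi and de Luna (2023) therefore proposed CNN fits of the nuisance functions in augmented inverse probability weighting (AIPW). Building on Farrell, Liang and Misra (2021), they obtained valid and efficient inference for a fixed number $d$ of covariates, under overlap and smoothness above $2+d/2$. Their theorem does not use the local, location-invariant structure that motivates the method. It leaves open what this structure makes possible when the history is long.

The main obstacle is overlap. D'Amour et al. (2021) showed that strict overlap forces the average information that a covariate carries about treatment to vanish as $d$ grows. If the two groups follow slightly different stationary chains, their histories can be told apart with error $e^{-cd}$, and the efficiency bound attained by AIPW grows exponentially in $d$. Max-pooling CNN are known to predict at rates that avoid the curse of dimensionality (Kohler, Krzyżak and Walter, 2022). Such rates describe the fit among controls, and need say nothing about treated individuals who resemble no control.

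In this paper we prove that, for max-pooling networks, the fit does carry over to the treated. The cost is determined by a single local quantity $\rho$. Its critical value is $1/2$, where some local pattern is twice as frequent among controls as among the treated. The value of $\rho$ determines the minimax exponent for each fixed pair of chains, whatever their persistence.

The closest work in causal inference replaces overlap of the covariates by overlap of a prognostic score (Hansen, 2008). D'Amour et al. (2021) and Gui and Veitch (2023) assume this weaker overlap, and Clivio et al. (2026) analyse it for Gaussian generalized linear models. The literature on weak overlap takes the tail of the propensity score as given, and finds a transition where the weights lose their second moment (Khan and Tamer, 2010; Dorn, 2025). Here the overlap and its exact tail index are derived from the architecture, simultaneously for all filters and hence also for fitted ones. In the language of Hanneke and Kpotufe (2019), we compute a transfer exponent. Earlier transfer inequalities cover additive models with overlapping marginals (Dong and Ma, 2023), and low-degree polynomials under density ratio bounds on the whole input (Kalavasis, Zadik and Zampetakis, 2024). The latter paper also finds that the reverse density ratio matters.

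Section 2 gives the assumptions, the networks and the results. Section 3 works out two settings, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Theory and method

### 2.1 Causal parameter and local overlap

Each individual has a binary treatment $T$, potential outcomes $Y(0),Y(1)$, and a pre-treatment history $X=(X_1,\dots,X_d)$. The records $X_j$ lie in a unit cube $\mathcal X$ of fixed dimension. We observe $n_0$ controls and $n_1$ treated, with $n=n_0+n_1$, and condition on the treatments. The target is the average causal effect among the treated,
$$\tau=E\{Y(1)-Y(0)\mid T=1\}.$$
Let $P$ and $Q$ be the laws of $X$ among controls and treated. Write $\mathbb E_0,\mathbb E_1$ for the two sample means and $\|\cdot\|_a$ for the norm of $L^a(P)$. The length $d$ and all distributions may change with $n$, while $\kappa\ge2$ is fixed.

**Assumption 1.**

a. $Y(0)\perp T\mid X$, and the observed outcome is $Y=Y(T)\in[0,1]$.

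b. Individuals are independent, they are identically distributed within groups, and $n_0,n_1\ge n/\kappa$.

**Assumption 2.**

a. For some probability measure $\nu$ on $\mathcal X$, the laws $P,Q$ have positive densities $p,q$ with respect to $\nu^d$. Changing one record changes each density by a factor of at most $\kappa$.

b. $P$ and $Q$ are Markov chains, not necessarily homogeneous.

Part a holds for chains whose initial and transition densities are bounded away from zero and infinity. It limits the effect of one record on the odds of treatment, but the whole history may move these odds exponentially far. The measure $\nu$ need not be known. With $\mu(x)=E(Y\mid X=x,T=0)$, we have $\tau=E(Y\mid T=1)-E_Q\mu$.

Fix a window length $s\le d$. Let $W_j=(X_j,\dots,X_{j+s-1})$ for $j\le m=d-s+1$, and let $p_j,q_j$ be its densities under $P,Q$. The *local overlap* is
$$\rho=\min_{j\le m}\ \operatorname*{ess\,inf}_w\frac{q_j(w)}{p_j(w)}\in[\kappa^{-2s},1].$$
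Our lower bounds hold for every pair of chains of the following kind.

**Assumption 3.** $\mathcal X=[0,1]$ and $\nu$ is Lebesgue measure. The chains $P,Q$ are stationary, their transition densities are positive, continuous and free of $n$, and $\rho<1$.

### 2.2 Convolutional neural networks

A filter with $K$ channels is a measurable map $g:\mathcal X^s\to[0,\infty)^K$, for instance a stack of convolutional layers with receptive field $s$. Its pooled features are
$$M_k=\max_{j\le m}g_k(W_j),\qquad k=1,\dots,K.$$
Let $\mathcal M_K$ consist of all functions $G(M_1,\dots,M_K)$, where $g$ is any filter and $G$ is any measurable map into $[0,1]$. No smoothness is imposed. Filters may depend on $d$, so they can detect episodes that occur about once per history.

Let $j_k$ be the position of the maximum in channel $k$, with ties broken by independent uniform marks $U_j$. The *episodes* $Z$ of the filter consist of $(j_1,\dots,j_K)$ and all windows that overlap one of $W_{j_1},\dots,W_{j_K}$. They determine the pooled features.

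For estimation we use the subclass $\mathcal C\subset\mathcal M_K$ in which $g$ and $G$ are rectified linear unit (ReLU) networks, with the output clipped to $[0,1]$. Together they have at most $L$ affine layers and $N\le n$ nonzero parameters, each bounded by $(nd)^3$ in absolute value. Let $\hat\mu$ be the least squares fit over $\mathcal C$ among controls, and put
$$\varepsilon_n^2=\frac{LN\log(nd)}{n}+\inf_{f\in\mathcal C}\|f-\mu\|_2^2 .$$

Maxima are 1-Lipschitz. Discretizing the parameters, as in Schmidt-Hieber (2020, Lemma 5), therefore gives a $1/n$-net of $\mathcal C$ in supremum norm with log-cardinality $H\le CLN\log(nd)$. For bounded outcomes, the risk of least squares is at most a constant times $(1+H)/n$ plus twice the squared approximation error (Györfi et al., 2002, Chapter 11). Hence
$$E\|\hat\mu-\mu\|_2^2\le C\varepsilon_n^2.\tag{1}$$

### 2.3 Main results

In upper bounds we fix $r\in(0,\rho)$. The positive constants $c,C$ then depend only on $\kappa$, $s$, $r$, a lower bound on $\rho-r$, and the dimension of a record. In lower bounds they may also depend on the two chains.

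**Theorem 1.** Let Assumption 2 hold and $0<r<\rho$. For every $d$, every $K$ and every filter, there is a weight $\omega(Z)\ge0$ such that, for all bounded $h$,
$$\|\omega\|_{1/(1-r)}\le C^K,\qquad \big|E_Qh(Z)-E_P\{\omega h(Z)\}\big|\le C^Ke^{-cd}\sup|h|.\tag{2}$$
Consequently, all $f,f'\in\mathcal M_K$ satisfy
$$E_Q|f-f'|\le C^K\big(\|f-f'\|_2^{\min(1,2r)}+e^{-cd}\big).\tag{3}$$
Without Assumption 2b, the same conclusions hold for $r<\kappa^{-4s}$.

Thus the prediction error among controls bounds the error among the treated, however the network was trained.

We say that $\tau$ *cannot be estimated to within $t$* on a class if every estimator, even one that knows $P$ and $Q$, has $\Pr(|\hat\tau-\tau|\ge t)\ge1/3$ for some outcome distribution with $\mu$ in the class.

**Theorem 2.** Let Assumption 1 hold.

a. Under Assumption 2, if $\mu\in\mathcal M_K$ and $r<\rho$, then $\hat\tau=\mathbb E_1(Y-\hat\mu)$ satisfies
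$$E|\hat\tau-\tau|\le C^K\big(\varepsilon_n^{\min(1,2r)}+e^{-cd}\big).$$

b. Under Assumption 3, let $\rho<r<1$, $L\ge3$, $C\le N\le d^{1/4}$ and $d\ge(\log n)^8$. For large $n$, and already for $K=1$, $\tau$ cannot be estimated on $\mathcal C$ to within
$$c\min\big\{1,(N\log d/n)^{\min(1/2,r)}\big\}.$$

**Remark 1.** In the setting of part b, fix $K$ and $L$ and let $d$ be at least a positive power of $n$. Consistent estimation on $\mathcal C$ is then possible if and only if $N\log d=o(n)$. The minimax rate is $(N\log d/n)^{1/2}$ if $\rho>1/2$, and $(N\log d/n)^{\rho+o(1)}$ if $\rho\le1/2$.

The next result shows that locality and weight sharing alone do not suffice.

**Theorem 3.** Let Assumptions 1 and 3 hold. There are constants $c,C_1,C_2,z$ and a fixed one-channel ReLU filter $g$, with average $\bar g=m^{-1}\sum_jg(W_j)$, such that for $d\ge C_2\log n$ and large $n$:

a. $\tau$ cannot be estimated to within $c$ on $\{0,(\bar g-z)_+\}$;

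b. $\tau$ cannot be estimated to within $c\min(1,\sqrt{d/n})$ on the affine functions of $\bar g$;

c. $\tau$ cannot be estimated to within $c$ on $\mathcal M_K$ if $K\ge C_1\log n$.

**Remark 2.** Part a applies to any class containing these two functions, including fully connected networks of sufficient size. Part b concerns a linear read-out, the type used by Ghasempour et al. (2023). Part c shows that the factor $C^K$ in (3) must be exponential. Indeed, Theorem 2a gives consistency when $K$ is a small multiple of $\log n$ and $\varepsilon_n$ is polynomially small. With max pooling, it is the number of channels that is limited to order $\log n$, rather than the length of the history.

### 2.4 Uniformly valid inference

By Theorem 2b, root-$n$ inference needs a further condition. We give two alternatives. In this section $K$ and $\Delta>0$ are fixed, constants may depend on them, and $\operatorname{Var}(Y-\mu\mid T=1)\ge\Delta$. Limits hold along every sequence of data generating processes that meets the conditions with the same constants, so the inference is uniformly valid.

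The first condition covers outcomes that depend on which patterns have occurred.

**Assumption 4.** $\mu\in\mathcal M_K$, and distinct values of $\mu$ differ by at least $\Delta$.

Split the controls into two equal folds, and for each fold fit $\hat\mu$ on the other. Cut the line into bins of length $\Delta/3$, with an independent uniform offset. Let $\hat Q(b)$ and $\hat P(b)$ be the fractions of the treated and of the fold with $\hat\mu\in b$. Give each control in bin $b$ the weight $\hat\omega=\hat Q(b)/\hat P(b)$, and set
$$\hat\tau=\mathbb E_1Y-\mathbb E_0(\hat\omega Y),\qquad
\hat\sigma^2=\frac{\widehat{\operatorname{Var}}_1(Y-\hat\mu)}{n_1}+\frac{\mathbb E_0\{\hat\omega^2(Y-\hat\mu)^2\}}{n_0}.\tag{4}$$
The first variance is taken among the treated, using either fit.

On $\{\mu=y\}$, define $\omega^*=Q(\mu=y)/P(\mu=y)$ if $P(\mu=y)\ge1/n$, and $\omega^*=0$ otherwise. Put
$$\sigma^2=\operatorname{Var}(Y-\mu\mid T=1)/n_1+E\{\omega^{*2}(Y-\mu)^2\mid T=0\}/n_0 .$$
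Apart from the omitted rare values, this is the efficiency bound of Hahn (1998) for an oracle whose only covariate is the true score $\mu(X)$. Benkeser, Cai and van der Laan (2020) attain a bound of this kind under ordinary overlap.

**Theorem 4.** Let Assumptions 1, 2 and 4 hold, and let $d/\log n\to\infty$.

a. For $r<\rho$, the estimator (4) satisfies $\hat\tau-\tau=O_P(n^{-1/2}+\varepsilon_n^{2r})$.

b. If $\varepsilon_n=o(n^{-1/(4r)})$ for some $r\in(1/2,\rho)$, then $\sigma^2\asymp1/n$, $\hat\sigma/\sigma\to1$ in probability, and $(\hat\tau-\tau)/\hat\sigma$ is asymptotically standard normal.

c. Under the conditions of Theorem 2b, with $r>\rho$ and $\Delta$ small enough, $\tau$ cannot be estimated to within $c\min\{1,(N\log d/n)^r\}$ on the functions that satisfy Assumption 4 and lie within $n^{-1/2}$ of $\mathcal C$ in $L^2(P)$.

**Remark 3.** For fixed $L$ and $d\ge n^4$, the class in part c has $\varepsilon_n^2\asymp N\log d/n$. Hence no method can lower the exponent $1/(4\rho)$, and root-$n$ inference is impossible when $\rho<1/2$. The familiar exponent $1/4$ is recovered as $\rho\to1$.

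The second condition covers outcomes that vary with the severity of an episode. Let $\mu^{(k)}$ be the output of the true network when the windows overlapping its $k$th maximizing window are left out of the pooling.

**Assumption 5.** $\mu\in\mathcal C$, and $P(M_k>0,\ |\mu-\mu^{(k)}|\le u)\le u/\Delta$ for all $k$ and $u>0$.

Here the CNN is used to locate the episodes, and these are then balanced, in the manner of Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Split both groups in half. Write $\mathbb E_t'$ and $\mathbb E_t''$ for the means over the first and second half of group $t$. Fit $\hat\mu$ on the first half, and let $Z$ be its episodes. For a network $f\in\mathcal C$, let $f^Z$ be its output when pooling is restricted to the windows in $Z$. Put
$$\pi_n=(\varepsilon_n^2\log n)^{1/3}+(\log n)^2/d,\qquad u_n=\varepsilon_n/\sqrt{\pi_n},$$
and let $\mathcal H$ consist of the functions $f^Z-\hat\mu$, clipped to $[-u_n,u_n]$. Choose weights $\hat\omega$ for the second half of the controls to minimize
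$$\big(\mathbb E_0''|\omega|^{1/(1-r)}\big)^{1-r}+\frac1{u_n\varepsilon_n}\sup_{h\in\mathcal H}\big|\mathbb E_1'h-\mathbb E_0''(\omega h)\big|.\tag{5}$$
Set $\hat\tau=\mathbb E_1''(Y-\hat\mu)-\mathbb E_0''\{\hat\omega(Y-\hat\mu)\}$. Compute $\hat\sigma^2$ as in (4), using the second halves and their sizes.

**Theorem 5.** Let Assumptions 1, 2 and 5 hold, with $1/2<r<\rho$ and $n\varepsilon_n^2\pi_n^{2r-1}\to0$. Then $\hat\sigma=O_P(n^{-1/2})$ and $(\hat\tau-\tau)/\hat\sigma$ is asymptotically standard normal.

For networks of fixed size, the rate condition holds throughout $(\log n)^C\le d\le\exp(n^c)$. The filters need not be identifiable.

## 3 Two settings

**Setting 1.** Let the records of controls be independent and uniform on $[0,1]$. Let the log-odds of treatment be a constant plus $\beta\sum_jX_j$, with $\beta>0$. The records of the treated are then independent with density $\beta e^{\beta x}/(e^\beta-1)$, so
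$$\rho=\{\beta/(e^\beta-1)\}^s.$$
Overlap is lost for every $\beta>0$ as $d\to\infty$. Nevertheless, $\rho>1/2$ for $\beta\le1.25$ when $s=1$, and for $\beta\le0.33$ when $s=4$.

Take $s=1$ and $g(w)=1-w$. The variable $d\min_jX_j$ is asymptotically exponential, with rate 1 among controls and rate $\rho$ among the treated. The limiting density ratio $\rho e^{(1-\rho)t}$ has a moment of order $1/(1-r)$ exactly when $r<\rho$, so the range in Theorem 1 is sharp. Large weights arise when a pattern is *absent*. This explains why the lower bound on $q_j/p_j$ matters, although ordinary overlap for $\tau$ concerns the upper bound on $q/p$.

**Setting 2.** Let Assumption 3 hold. Suppose first that $\mu$ is a fixed function of the indicators that $K$ patterns ever occur. Each pattern is given by a bounded number of linear inequalities, which may depend on $d$. The runs of increases simulated by Ghasempour et al. (2023) are patterns of this form. Assumption 4 holds, and steep ReLU ramps give $\varepsilon_n^2\asymp\log(nd)/n$. Theorem 4b therefore allows $\log d=o(n^{1-1/(2r)})$.

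Suppose instead that $\mu=\sum_kc_kM_k$, with fixed $c_k>0$ summing to at most one, and $g_k(w)=(1-d^{1/s}\|w-a_k\|_\infty)_+$ for templates $a_k$. Under $\nu^s$, the variable $g_k$ has density at most $C/d$ on $(0,1]$. The event in Assumption 5 requires one window with value in $(0,u/c_k]$, or two disjoint windows with positive values within $u/c_k$ of each other. A union bound gives probability at most $Cu$, so Assumption 5 holds.

## 4 Discussion

A max-pooling network reads at most $K$ windows of a history, as Qi et al. (2017) observed for point clouds. All it learns about the other windows is that none of them scored higher. Theorem 1 shows that this carries only a limited amount of information about treatment. This gives CNN a role in causal inference beyond approximating nuisance functions with few weights.

The results rest on the outcome model $\mu\in\mathcal M_K$. Some such restriction is unavoidable: the two regressions in Theorem 3a cannot be distinguished even when the propensity score is known. Assumption 2a excludes absorbing states, and our constants grow quickly with $s$ and $\kappa$. We have not studied computation or finite-sample performance. We also do not determine the lower-order factors in the rate when $\rho\le1/2$, and we make no efficiency claim for Theorem 5.

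## 5 Appendix

We attach the mark $U_j$ to the record $X_j$, and replace $\nu$ by its product with the uniform law. This changes neither $\kappa$ nor $\rho$. We also write $\nu$ for its powers, and identify a window with its interval of times where convenient.

Integrating the inequality in Assumption 2a gives the following, under both $P$ and $Q$.

**(F)** The conditional density of any $l$ records, given any set of other records, lies in $[\kappa^{-l},\kappa^l]$.

Divide time into consecutive *cells* of length $s$, the last possibly shorter. For a set $A$ of window values, let $V_A$ be the event that no window lies in $A$. Applying (F) to the full cells gives
$$P(V_A),\ Q(V_A)\le\exp\{-\kappa^{-s}\nu(A)\lfloor d/s\rfloor\}.\tag{6}$$

### 5.1 Probabilities that a pattern is absent

The first lemma is the induction behind the Lovász local lemma (see Erdős and Spencer, 1991). Put $\delta_0=1/(12s\kappa^{2s})$.

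**Lemma 1.** For each $j$, let $B_j$ be an event that depends only on window $j$, with $\nu(B_j)\le\delta_0$. For every index set $I$ and every event $B$ depending on at most $2s$ consecutive records,
$$P\Big(B\ \Big|\ \bigcap_{j\in I}B_j^c\Big)\le2\kappa^{2s}\nu(B).$$
In particular, adding one index to $I$ at most halves the probability of the intersection. The same holds for $Q$.

*Proof.* Use induction on $|I|$, which also shows that the conditioning events have positive probability. Let $I_1\subset I$ index the at most $3s$ windows that meet the records of $B$. Let $O$ be the intersection over $I\setminus I_1$. By (F), $P(B\mid O)\le\kappa^{2s}\nu(B)$. If $I_1$ is nonempty, induction gives $P(\bigcup_{I_1}B_j\mid O)\le6s\kappa^{2s}\delta_0=1/2$. Dividing proves the claim. ∎

**Lemma 2.** For $r$ as in Theorem 1, there are $c,\delta_1>0$ such that, whenever $a=\nu(A)\le\delta_1$,
$$Q(V_A)\le P(V_A)^re^{-cda}.$$

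*Proof.* We may assume $a>0$. Overlapping windows can fall in $A$ together, so the issue is to compare the rates at which clusters of occurrences appear.

*Step 1: counting clusters.* This step follows the idea of O'Brien (1987). Put
$$B_j=\{W_j\in A\},\qquad V_j=\bigcap_{i\le j}B_i^c,\qquad F_j=B_j\setminus\bigcup_{j-s<i<j}B_i,$$
with $B_i$ empty for $i\le0$. Let $t=\lceil a^{-1/2}\rceil$, which is at least $2s$ for small $\delta_1$.

Lemma 1 gives $P(V_{j-1}\mid V_{j-t})=1-O(ta)$. Together with (F), it gives $P(B_i\cap B_j\mid V_{j-t})=O(a^2)$ for $i\le j-s$. Since $B_j\cap V_{j-1}=F_j\cap V_{j-s}$,
$$P(B_j\mid V_{j-1})=P(F_j\mid V_{j-t})+O(a^{3/2}).$$
These probabilities are $O(a)$. Multiplying their complements yields
$$-\log P(V_A)=\sum_jP(F_j\mid V_{j-t})+O(da^{3/2}).\tag{7}$$

Under Assumption 2b the transition densities are at least $1/\kappa$. Conditioning on $V_{j-t}$ therefore moves the law of $X_{j-s}$ by at most $(1-1/\kappa)^{t-2s}$ in total variation. Also $P(F_j\mid X_{j-s})\le\kappa^sa$. Hence
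$$-\log P(V_A)=\sum_jP(F_j)+O(da^{3/2}).\tag{8}$$
Both formulas also hold for $Q$.

*Step 2: giving each cluster a core.* For a nonempty time interval $I$ of length at most $s$, let $h_I$ be the maximum of $\nu(B_j\mid X_I)$ over windows $j$ containing $I$. Put $h_\emptyset=a$. Then $E_\nu(h_I\mid X_{I'})\le sh_{I'}$ for every subinterval $I'\subset I$.

Let $a_l=a^{3^{-l}}$. Call $I$ *hot* if it is nonempty and $h_I\ge a_{|I|}$. A window is hot exactly when it lies in $A$. A *core* is a hot interval with no hot proper subinterval. Whether $I$ is a core depends only on $X_I$.

Two intervals *clash* if both are hot but their intersection is not. The intersection then has length $l$ smaller than both of their lengths. By Markov's inequality and independence under $\nu$, a given pair clashes with $\nu$-probability at most
$$\frac{sa}{a_{l+1}}\cdot\frac{sa_l}{a_{l+1}}=s^2a\,a_{l+1}\le s^2a^{1+3^{-s}}.$$
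By (F), the same bound holds under $P$ and $Q$ up to a constant.

Let $\xi_j\le s^2$ count the cores for which $j$ is the first window in $A$ that contains them. Suppose that no subintervals of $[j-s+1,j+s-1]$ clash. If $B_j$ fails, then $\xi_j=0$. If $B_j$ holds, window $j$ contains exactly one core, because distinct cores clash. Every earlier overlapping window in $A$ contains this core, since otherwise it would clash with it. Thus $\xi_j=1_{F_j}$ in both cases.

Let $E_I$ be the event that $I$ is a core and some window containing $I$ lies in $A$. Since $\sum_j\xi_j=\sum_I1_{E_I}$, formula (8) becomes
$$-\log P(V_A)=\sum_IP(E_I)+O(da^{1+3^{-s}}),\tag{9}$$
and likewise for $Q$.

*Step 3: $Q(E_I)\ge\rho P(E_I)$.* Fix $i\in I$ and condition on $X_i=x$. Let $\gamma(x)$ be the ratio of the densities of $X_i$ under $Q$ and $P$. Let $P_k,Q_k$ be the conditional laws of the next $k$ records, and let $\beta_k$ be the largest constant with $Q_k\ge\beta_kP_k$. Then $1=\beta_0\ge\beta_1\ge\cdots$. Define $\alpha_k$ in the same way for the preceding $k$ records.

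Past and future are conditionally independent, so the density ratio of a window through $i$ factorizes. For almost every $x$ and every window $[i-k,i+s-1-k]$,
$$\gamma(x)\,\alpha_k\,\beta_{s-1-k}\ge\rho.\tag{10}$$

We now use an agreement coupling of the kind studied by Völlering (2016). Draw the future under $P$, and draw an independent integer $D$ with $\Pr(D\ge k)=\beta_k$. Build a second future by copying the first $D$ records. For $k>D$, draw its $k$th record from the conditional law of the last coordinate given the earlier ones, under the measure $Q_k-\beta_kP_k$.

By induction, the first $k-1$ new records have sub-probability law $Q_{k-1}-\beta_kP_{k-1}$ on $\{D<k\}$. This is the marginal of the measure just used, so the first $k$ new records have law $Q_k$. Treat the past independently in the same way.

If the $P$-history belongs to $E_I$, select its first window in $A$ that contains $I$. By (10), the two histories agree on that window with conditional probability at least $\rho/\gamma(x)$. In that case the $Q$-history also belongs to $E_I$. Integrating over $x$ proves the claim.

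Step 3 and (9) give
$$-\log Q(V_A)\ge-\rho\log P(V_A)-Cda^{1+3^{-s}}.$$
By (6), $-(\rho-r)\log P(V_A)\ge2cda$, which absorbs the error for small $\delta_1$.

Without Assumption 2b, use (7) instead. Property (F) gives $Q(F_j\mid V_{j-t})\ge\kappa^{-4s}P(F_j\mid V_{j-t})$, and the conclusion follows in the same way. ∎

### 5.2 Proof of Theorem 1

*Step 1: a counting bound.* In channel $k$, rank windows first by $g_k$ and then by their first mark. There are almost surely no ties. For $\mathbf j=(j_1,\dots,j_K)$, let $A$ be the set of window values that outrank $W_{j_k}$ in channel $k$ for some $k$, and put $a=\nu(A)$. Both depend only on $W_{j_1},\dots,W_{j_K}$. The maximizing positions equal $\mathbf j$ exactly when no window lies in $A$.

Call $\mathbf j$ *consistent* if none of its own windows lies in $A$. For each $\lambda>0$,
$$\sum_{\mathbf j}E_\nu\big[1\{\mathbf j\text{ consistent}\}e^{-\lambda da}\big]\le\Big(\frac{e^{2s\lambda}}{1-e^{-\lambda}}\Big)^K.\tag{11}$$
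To see this, use the sampling argument of Clarkson and Shor (1989). Keep each window independently with probability $1-e^{-\lambda}$. A consistent $\mathbf j$ gives the maximizers among the kept windows if its own windows are kept and all windows in $A$ are discarded. Given its own windows, the expected number of windows in $A$ is at most $2sK+da$. By Jensen's inequality, this event has conditional probability at least $(1-e^{-\lambda})^Ke^{-\lambda(2sK+da)}$. The events are disjoint for different $\mathbf j$, which proves (11).

At most $2K$ cells meet the windows of $\mathbf j$. Apply (F) to these windows and then to the other full cells. For the actual maximizers and a suitable $\lambda>0$, this gives
$$Q(a>\delta)\le C^K\sum_{\mathbf j}E_\nu\big[1\{\mathbf j\text{ consistent},\,a>\delta\}e^{-2\lambda da}\big]\le C^Ke^{-\lambda\delta d}.\tag{12}$$
The constant $\delta\le\min(\delta_0^2,\delta_1)$ is chosen in Step 4.

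*Step 2: enlarging the episodes.* Suppose $a\le\delta$, and regard $A$ as fixed. Call a cell *unsafe* if, given its content, some window meeting it lies in $A$ with conditional $\nu$-probability above $\sqrt\delta$. By Markov's inequality, a cell drawn from $\nu$ is unsafe with probability at most $2s\sqrt\delta$.

Let $J_0$ be the set of at most $4K$ cells that meet the episodes. Let $J$ be the smallest set of cells that contains $J_0$ and the neighbours of each of its own unsafe cells. It is obtained by extending at most $2K$ ends of $J_0$, each until a safe cell is reached. For $|J\setminus J_0|=\ell$, there are thus at most $2^{\ell+2K}$ possibilities, and at least $\ell-2K$ of the added cells are unsafe.

On $\{a\le\delta\}$, put $S=(\mathbf j,J,X_J)$, which determines $Z$. Let $\mathcal D_{\mathbf j,J}$ be the set of $x_J$ for which $a\le\delta$, no window inside $J$ lies in $A$, and the construction returns $J$. These conditions depend only on $x_J$.

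*Step 3: the densities of $S$.* Fix $x_J\in\mathcal D_{\mathbf j,J}$. Let $O$ be the event that the records outside $J$, completed by $x_J$, produce no window in $A$. By (F), the densities of $S$ with respect to counting measure and $\nu$ satisfy
$$p_S\ge\kappa^{-s|J|}P(O),\qquad q_S\le\kappa^{s|J|}Q(O).$$

Let $O'$ be the event that no window disjoint from $J$ lies in $A$. Both $O$ and $V_A$ are obtained from $O'$ by imposing at most $2s|J|$ further constraints. For $V_A$, each constraint fails with $\nu$-probability $a$. For $O$, each concerns a window that straddles the boundary of $J$. Such a window meets $J$ in one safe cell, so the constraint fails with $\nu$-probability at most $\sqrt\delta$.

By Lemma 1, under either law, the probabilities of $O$, $O'$ and $V_A$ agree within a factor $2^{2s|J|}$. Lemma 2 then gives
$$(q_S/p_S^r)^{1/(1-r)}\le C_0^{|J|}e^{-cda},\tag{13}$$
where $C_0\ge1$ and $c$ do not depend on $\delta$.

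*Step 4: summation.* Let $\omega_S=q_S/p_S$ on $\{a\le\delta\}$, and $\omega_S=0$ elsewhere. The moment $E_P\omega_S^{1/(1-r)}$ is the integral of the left side of (13) over $\mathcal D_{\mathbf j,J}$, summed over $\mathbf j$ and $J$.

Fix $\mathbf j$ and $x_{J_0}$, which fixes $A$. Integrating $C_0^{|J|}$ over the added cells and summing over $J$ gives at most
$$\sum_{\ell\ge0}2^{\ell+2K}\,C_0^{4K+\ell}\,2^\ell(2s\sqrt\delta)^{\ell-2K}.$$
Here $2^\ell$ bounds the number of choices of unsafe cells. The sum is at most $C^K$ once $16C_0s\sqrt\delta\le1$. Only consistent $\mathbf j$ contribute, so (11) yields $E_P\omega_S^{1/(1-r)}\le C^K$.

Set $\omega=E_P(\omega_S\mid Z)$. It satisfies the same moment bound, and $E_P\{\omega h(Z)\}=E_Q\{h(Z);a\le\delta\}$. Together with (12), this proves (2). Hölder's inequality then gives, for $|h|\le2$,
$$E_Q|h(Z)|\le C^K(\|h\|_{1/r}+e^{-cd}).\tag{14}$$
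Apply this to the $2K$ channels of $f$ and $f'$ together. Since $\|h\|_{1/r}\le\|h\|_2^{\min(1,2r)}$ when $|h|\le1$, we obtain (3). ∎

### 5.3 Proof of Theorem 2

*Part a.* Given the controls, $\hat\tau$ has bias $E_Q(\mu-\hat\mu)$ and variance at most $1/n_1$. Apply (3), Jensen's inequality and (1).

*Part b.* In all lower bounds, outcomes are Bernoulli, with mean $\mu(X)$ for controls and mean $1/2$ for the treated. We use Le Cam's argument. If a null law and a mixture of alternatives are within total variation $1/3$, and every alternative moves $\tau$ by at least $2t$, then $\tau$ cannot be estimated to within $t$.

Write $P_W,Q_W$ for the laws of a window. By continuity there is a box $D=I_1\times\dots\times I_s$, with pairwise disjoint sides, on which $q_1/p_1\le r$. Two distinct overlapping windows cannot both lie in $D$. For small $A\subset D$, formula (8) therefore reads
$$-\log P(V_A)=mP_W(A)+O\{d\nu(A)^{3/2}\},\tag{15}$$
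and likewise for $Q$, with $Q_W(A)\le rP_W(A)$.

Let $v=\lfloor N/C\rfloor\ge1$ and $\eta=\min(e^{-1},v\log d/n)$. For a small constant $c_0$, consider the two choices
$$(\Lambda,\theta)=(1,c_0\sqrt\eta)\qquad\text{and}\qquad(\Lambda,\theta)=(\log(1/\eta),c_0).$$
In both, $\theta^2e^{-\Lambda}\le c_0^2\eta$ and $1\le\Lambda\le\log n\le d^{1/8}$.

Slice $D$ along its first coordinate into slabs of $P_W$-measure $\Lambda/(mv)$. Arrange them in $v$ groups of $R\ge cd/\Lambda$ slabs. Let $A$ be the union of one slab from each group, chosen uniformly and independently. We compare $\mu=1/2$ with the alternatives
$$\mu_A=\tfrac12+\theta\{1_{V_A}-P(V_A)\}.$$

Let two independent copies $A,A'$ share $H$ slabs, so that $H$ is binomial with parameters $v$ and $1/R$. Put $\zeta=\Lambda^{3/2}d^{-1/2}\le d^{-5/16}$. By (15), $P(V_{A\cup A'})=\exp\{-\Lambda(2-H/v)+O(\zeta)\}$. Since $e^{\Lambda u}-1\le ue^\Lambda$ for $u\in[0,1]$,
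$$\operatorname{Cov}_P(1_{V_A},1_{V_{A'}})\le Ce^{-\Lambda}(H/v+\zeta).$$
For small $c_0$, the chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2=E\{1+4\theta^2\operatorname{Cov}_P(1_{V_A},1_{V_{A'}})\}^{n_0}\le e^{v\zeta\log d}(1+d^{1/8}/R)^v\to1,$$
because $v\le d^{1/4}$. Again by (15), every alternative moves $\tau$ by
$$\theta\{Q(V_A)-P(V_A)\}\ge c\theta e^{-r\Lambda}.$$
This is of order $\sqrt\eta$ for the first choice and $\eta^r$ for the second.

It remains to place the alternatives in $\mathcal C$. Replace the indicator of each interval defining $A$ by a trapezoid of height one and slope $(nd)^2$ supported in that interval. Each trapezoid uses four ReLUs. Add the trapezoids, subtract $s-1$, and take the positive part. This filter has $O(v)$ parameters and equals $1_A$ outside a set of measure $Cv/(nd)^2$. With an affine output layer, it gives a member of $\mathcal C$ that differs from $\mu_A$ with probability $O(n^{-2})$ under both $P$ and $Q$. The total variation distance changes by $O(1/n)$, and $\tau$ by $O(n^{-2})$. ∎

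### 5.4 Proof of Theorem 3

Fix $r\in(\rho,1)$ and the box $D$ above. Let $g$ be one minus a nonzero ReLU bump with values in $[0,1]$ and support in $D$. Then $E_Pg<E_Qg$, and we choose $z$ strictly between them.

Each transition contracts total variation by a factor $1-1/\kappa$. The Doob martingale of $\sum_jg(W_j)$ thus has increments bounded by $s+\kappa$. It follows that $\operatorname{Var}_P\bar g\le C/d$ and, by Azuma's inequality, $P(\bar g>z)\le e^{-cd}\le n^{-2}$.

*Part a.* The two regressions agree on all controls with probability at least $1-1/n$. Jensen's inequality gives $E_Q(\bar g-z)_+\ge E_Qg-z>0$.

*Part b.* Compare $1/2$ with $1/2+\theta(\bar g-E_Pg)$, where $\theta=c_0\min(1,\sqrt{d/n})$. Then $1+\chi^2\le\exp(Cc_0^2)$, while $\tau$ moves by $\theta(E_Qg-E_Pg)$.

*Part c.* It suffices to take $K=\lceil C_1\log n\rceil$. Choose disjoint slabs $A_1,\dots,A_K\subset D$ with $mP_W(A_k)=1$. Let $F$ be the fraction of them that never occur. Fix $e^{-1}<z_0<z_1<z_2<e^{-r}$. If $K/d$ is small enough, (15) gives
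$$P\Big(\bigcap_{k\in I}V_{A_k}\Big)\le z_0^{|I|}\ \text{ for all }I,\qquad Q(V_{A_k})\ge z_2 .$$
Expanding $\prod_k(1+t1_{V_{A_k}})$ for $t>0$ bounds the moment generating function of $KF$ under $P$ by that of a binomial variable with success probability $z_0$. Hence $P(F>z_1)\le e^{-2K(z_1-z_0)^2}\le n^{-2}$ for large $C_1$. On the other hand, $E_Q(F-z_1)_+\ge z_2-z_1$. Compare $0$ with $(F-z_1)_+\in\mathcal M_K$ as in part a. ∎

### 5.5 Proof of Theorem 4

*Part a.* Consider one fold, and condition on its fit $\hat\mu$ and on the bins. A bounded number of bins meet $[0,1]$. By (14), every event $B$ determined by $(\mu,\hat\mu)$ satisfies
$$Q(B)\le C\{P(B)^r+n^{-2}\}.\tag{16}$$

Let $y_b$ be the value of $\mu$ nearest to the midpoint of bin $b$. Let $F$ be the event that $\mu\ne y_b$ for the bin containing $\hat\mu$. On $F$ we have $|\hat\mu-\mu|\ge\Delta/3$, so $P(F)=O_P(\varepsilon_n^2)$.

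Let $\phi_b$ be the fraction of the fold's members in bin $b$ that belong to $F$, with $\phi_b=1$ for an empty bin. The fold mean of $\hat\omega\mu$ differs from $\mathbb E_1\mu$ by at most $\mathbb E_11_F+\sum_b\hat Q(b)\phi_b$. The variable $\phi_b$ is independent of $\hat Q(b)$, and
$$E\phi_b\le\min\Big\{1,\frac{P(F)+C/n}{P(b)}\Big\}.$$
Using (16) and $x^r\min(1,y/x)\le y^r$, the expected difference is at most $C\{P(F)+1/n\}^r$. Combining the folds,
$$\hat\tau-\tau=\mathbb E_1(Y-\mu-\tau)-\mathbb E_0\{\hat\omega(Y-\mu)\}+O_P(\varepsilon_n^{2r}).\tag{17}$$

The contribution of bin $b$ to the fold mean of $\hat\omega^2$ has expectation at most
$$\{Q(b)^2+Q(b)/n_1\}\min\{n,2/P(b)\}\le C\big[\max\{P(b),1/n\}^{2r-1}+Q(b)\big].\tag{18}$$
Within a fold, the weights do not depend on that fold's outcomes. The second term of (17) is therefore $O_P(n^{-1/2}+n^{-r})$. Since $\varepsilon_n^2\ge1/n$, part a follows.

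*Part b.* By (16), $\|\omega^*\|_{1/(1-r)}\le C$, and $1/(1-r)>2$. We claim that
$$\mathbb E_0(\hat\omega-\omega^*)^2=o_P(1).\tag{19}$$
With probability tending to one, the random offset places every value of $\mu$ at least $\sqrt{\varepsilon_n}$ from the bin boundaries. Then $\mu$ and $\hat\mu$ lie in different bins with $P$-probability $o_P(1)$. By (16), the same holds under $Q$. Distinct values of $\mu$ lie in distinct bins.

Fix $t>0$. If a bin contains a value $y$ with $P(\mu=y)\ge t$, its weight is $Q(\mu=y)/P(\mu=y)+o_P(1)$. Since $\omega^{*2}$ is uniformly integrable, such bins contribute $o_P(1)$ to (19). Every other bin has $P(b)\le t+o_P(1)$. By (18) and Hölder's inequality, these bins contribute at most $Ct^{2r-1}+o_P(1)$ in conditional expectation. Letting $t\to0$ proves (19).

A conditional variance calculation in each fold now allows us to replace $\hat\omega$ by $\omega^*$ in (17), with error $o_P(n^{-1/2})$. The moment bound on $\omega^*$ and the lower bound on the variance among the treated give $\sigma^2\asymp1/n$ and Lyapunov's condition. Finally, $\hat\mu-\mu\to0$ in probability under both $P$ and $Q$. With (19) and uniform integrability, this gives $\hat\sigma/\sigma\to1$.

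*Part c.* For the second choice of $(\Lambda,\theta)$ in Section 5.3, each $\mu_A$ takes two values that differ by $c_0$. It lies within $O(1/n)$ of $\mathcal C$ in $L^2(P)$. The bound of order $\eta^r$ proved there therefore applies. ∎

### 5.6 Proof of Theorem 5

The rate condition implies $\pi_n\to0$, and hence $d/(\log n)^2\to\infty$. Condition on $\hat\mu$, and put $\psi=\mu-\hat\mu$.

*Step 1: the fitted network finds the episodes.* We show that
$$P(\mu^Z\ne\mu)=O_P(\pi_n).\tag{20}$$
Let $t=C\log n$. For each of the $2K$ true and fitted channels, consider its top-ranked set of window values of $\nu$-measure $t/d$. Let $A$ be the union of these sets. By (F), with probability at least $1-2K/n$, each set occurs in at least three full cells. Suppose that this is so.

If $\mu^Z\ne\mu$, some true channel $k$ has $M_k>0$ and a maximizing window $j$ that overlaps no fitted maximizing window. This window lies in $A$. Let $X^{(j)}$ be the history with the records of window $j$ redrawn from $\nu$.

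At most two cells change, so every channel retains a top-ranked cell. If no window of $X^{(j)}$ overlapping $j$ lies in $A$, the changed windows win no maximum. In that case
$$\hat\mu(X^{(j)})=\hat\mu(X),\qquad\mu(X^{(j)})=\mu^{(k)}(X).$$
If also $|\mu(X)-\mu^{(k)}(X)|>2u$, then $|\psi(X)|>u$ or $|\psi(X^{(j)})|>u$.

By Assumption 2a, the joint law of $(W_j,X^{(j)})$ is at most $\kappa^s\,\nu\otimes P$. A union bound over $j$ and Assumption 5 therefore give
$$P(\mu^Z\ne\mu)\le\frac{2K}n+\frac{2Ku}\Delta+\frac{\|\psi\|_2^2}{u^2}+Ct\Big(\frac td+\frac{\|\psi\|_2^2}{u^2}\Big).$$
Taking $u=(\varepsilon_n^2\log n)^{1/3}$ and using (1) proves (20).

*Step 2: balance.* Evaluate (5) at the weights $\omega(Z)$ of Theorem 1. The class $\mathcal H$ is bounded by $u_n$. The parameter net of Section 2.2 gives it a $1/n$-net with log-cardinality at most $Cn\varepsilon_n^2$. Symmetrization and the maximal inequality for finitely many Rademacher sums yield
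$$E\sup_{\mathcal H}|\mathbb E_0''(\omega h)-E_P(\omega h)|\le C\|\omega\|_2(u_n\varepsilon_n+1/n)\le Cu_n\varepsilon_n.$$
The same bound holds for the deviations of $\mathbb E_1'h$ and $\mathbb E_1''h$ from $E_Qh$. By (2), the minimum of (5) is $O_P(1)$. Consequently,
$$\mathbb E_0''|\hat\omega|^{1/(1-r)}=O_P(1),\qquad\sup_{\mathcal H}|\mathbb E_1''h-\mathbb E_0''(\hat\omega h)|=O_P(u_n\varepsilon_n).\tag{21}$$
Since $u_n\le\pi_n\le\pi_n^{r-1/2}$, the last quantity is $o_P(n^{-1/2})$.

*Step 3: the remainder.* Let $h^*\in\mathcal H$ correspond to $f=\mu$, and put $R=\psi-h^*$. Then
$$|R|\le|\psi|1\{|\psi|>u_n\}+2u_n1\{\mu^Z\ne\mu\}.$$
Since $1/r<2$, bounds (1) and (20) give
$$\|R\|_{1/r}\le\|\psi\|_2^{2r}u_n^{1-2r}+2u_nP(\mu^Z\ne\mu)^r=O_P(\varepsilon_n\pi_n^{r-1/2})=o_P(n^{-1/2}).$$
The function $R$ is determined by the episodes of the true and fitted channels together, so (14) gives $\mathbb E_1''|R|=o_P(n^{-1/2})$. Hölder's inequality and (21) give the same bound for $\mathbb E_0''|\hat\omega R|$. Therefore
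$$\hat\tau-\tau=\mathbb E_1''(Y-\mu-\tau)-\mathbb E_0''\{\hat\omega(Y-\mu)\}+o_P(n^{-1/2}).$$

Condition on the first halves and on the marked histories of the remaining controls. The weights are then fixed, and the two leading terms form a sum of independent centred variables. Its variance is at least $c/n$ and is $O_P(1/n)$. By (21), $\max_i|\hat\omega_i|=O_P(n^{1-r})=o_P(\sqrt n)$, so Lindeberg's condition holds.

Finally, $\mathbb E_1''|\psi|=o_P(1)$ by (3), and $\mathbb E_0''(\hat\omega^2|\psi|)=o_P(1)$ by Hölder's inequality. We may thus replace $\hat\mu$ by $\mu$ in $n\hat\sigma^2$. Since $n^{-1}\mathbb E_0''\hat\omega^4=o_P(1)$, Chebyshev's inequality shows that the ratio of $\hat\sigma^2$ to the conditional variance tends to one. ∎

## References

Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B* 80, 597–623.

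Benkeser, D., W. Cai and M. J. van der Laan (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statistical Science* 35, 484–495.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

Clivio, O., A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes and A. Feller (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

D'Amour, A., P. Ding, A. Feller, L. Lei and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221, 644–654.

Dong, K. and T. Ma (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

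Erdős, P. and J. Spencer (1991). Lopsided Lovász local lemma and Latin transversals. *Discrete Applied Mathematics* 30, 151–154.

Farrell, M. H., T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica* 89, 181–213.

Ghasempour, M., N. Moosavi and X. de Luna (2023). Convolutional neural networks for valid and efficient causal inference. arXiv:2301.11732.

Gui, L. and V. Veitch (2023). Causal estimation for text data with (apparent) overlap violations. *ICLR*.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hanneke, S. and S. Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95, 481–488.

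Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kalavasis, A., I. Zadik and M. Zampetakis (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kohler, M., A. Krzyżak and B. Walter (2022). On the rate of convergence of image classifiers based on convolutional neural networks. *Annals of the Institute of Statistical Mathematics* 74, 1085–1108.

O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *Annals of Probability* 15, 281–291.

Qi, C. R., H. Su, K. Mo and L. J. Guibas (2017). PointNet: deep learning on point sets for 3D classification and segmentation. *CVPR*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

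Völlering, F. (2016). On maximal agreement couplings. arXiv preprint.
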